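# A Tight Work–Depth Tradeoff for Dendrogram Construction from Sorted Edges on Parallel Pointer Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for single-linkage dendrograms are called work-optimal because they match the cost of comparison sorting. That argument says nothing once the edges of the minimum spanning tree are sorted, and a sequential pointer machine then needs only linear time. This paper determines the cost of parallelizing that remaining step on a parallel pointer machine with concurrent reads and writes.

The input is a sorted list of $n$ tree edges, without adjacency lists, and the output is a parent pointer for every edge. For every depth $\log^3 n\le D\le n$, the optimal worst-case work is

$$\Theta\!\left(\frac{n\log n}{\log D}\right).$$

Polylogarithmic depth in this range therefore costs $\Theta(n\log n/\log\log n)$ work, and linear work requires polynomial depth. Our algorithm is deterministic. The lower bound is unconditional in this model, and it allows randomization and unlimited computation on non-pointer data. It uses trees of large degree: for maximum degree $4\le\Delta\le\sqrt n$ it is $\Omega(n\log\Delta/\log D)$.

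The lower bound extends to machines with arrays, scans and small-radix sorting. It does not cover the unrestricted PRAM. There we show that linear work with polylogarithmic depth is equivalent to the open problem of achieving the same bounds for integer sorting.

## 1 Introduction

A dendrogram records how the clusters of a dataset merge as a distance threshold grows. It is the output of single-linkage clustering and the central structure of HDBSCAN\* [2]. The standard construction computes a minimum spanning tree (MST), sorts its edges, and sweeps through them with a union–find structure.

The sweep is cheap on one processor, but it becomes the bottleneck when the other stages run in parallel. Sao, Prokopenko and Lebrun-Grandié [1] report a dataset on which dendrogram construction takes 86% of the running time. Their algorithm PANDORA replaces the sweep by tree contraction and a second sort. It uses $O(n\log n)$ work, which they prove optimal by reducing sorting to the dendrogram of a star.

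That reduction accounts for the first sort only. The edges arrive sorted if the MST comes from Kruskal's algorithm, and sorted edges yield a dendrogram in linear sequential time, even on a pointer machine [6]. So the question behind these algorithms remains: *can the sweep itself be parallelized without extra work?*

We show that on pointer machines it cannot, and we determine the overhead. Section 2.2 defines the model and the input format.

**Theorem 1.1.** *Let $n$ be sufficiently large and let $\log^3 n\le D\le n$. On a parallel pointer machine with concurrent reads and writes, the worst-case work needed to compute the dendrogram's parent pointers from a sorted edge list in depth $D$ is $\Theta(n\log n/\log D)$. The upper bound is deterministic. The lower bound holds for randomized algorithms and for every $D\ge2$.*

The lower bound rests on a simple observation. The sequential sweep uses a vertex as a mailbox, in which each incident edge leaves its name for the next one. In $D$ rounds a mailbox can hold only $D+1$ different names. An edge must therefore follow many pointers from its endpoint before it can leave a small, crowded part of memory. An encoding argument shows that edges cannot avoid this cost by sharing it.

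Our contributions are as follows:

- We give RELAY, a deterministic algorithm that attains the upper bound for every tree, however skewed its dendrogram (Sections 3 and 4.2).
- We prove the matching lower bound, which is our main result. It also applies to offline union–find and to distributing items into buckets on the same machine (Section 4.1).
- We extend the lower bound to PRAMs that may compute freely on indices but inspect vertex labels only a few bits at a time (Section 5.1).
- We show that on the unrestricted PRAM the question is equivalent to linear-work parallel integer sorting, which we leave open (Section 5.2).

## 2 Background

### 2.1 Single linkage clustering and its dendrogram

Single-linkage clustering is determined by an MST [3], so our input is a tree $T$ with $n$ edges. The edges have distinct ranks $1,\dots,n$ in increasing order of weight. We write $e<f$ if $e$ is lighter than $f$. Logarithms are base two.

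The *cluster* $C(e)$ is the component containing $e$ in the forest of edges $\le e$. The dendrogram has a leaf for each vertex and an internal node for each edge. The parent of $e$ is the lightest edge leaving $C(e)$, and the parent of a vertex is its lightest incident edge. Thus the ancestors of a vertex $v$ are the edges $e$ with $v\in C(e)$, in increasing order.

### 2.2 Parallel pointer machines

Memory consists of records, each with a constant number of pointer fields and data fields. Threads have a constant number of registers and run a fixed program in synchronous rounds.

In one step a thread may copy a register, load or store a field through a pointer, create a record, or test two pointers for equality. It may instead compute on data, toss coins, branch, fork or halt. A thread may sleep at no cost, for instance at a join. Data cannot be converted into a pointer.

Concurrent reads are allowed. Among the writes to one field in one round, exactly one succeeds. The *work* is the number of steps, and the *depth* is the number of rounds.

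Our algorithm uses ordinary arithmetic and bit operations on $O(\log n)$-bit data, and it tolerates any choice of successful writes. Our lower bound allows unbounded data, arbitrary data operations, and the most favorable choice of successful writes.

**Input and output.** A *sorted edge list* has one record per vertex, with empty pointer fields, and one record per edge, holding its rank and pointers to its endpoints. The edge records are the leaves, in rank order, of a fixed balanced binary tree. The algorithm must store in each edge record a pointer to its dendrogram parent.

### 2.3 Dendrogram construction algorithms

**Sequential construction.** The union–find sweep takes $O(n\alpha(n))$ time. We use the following improvement.

**Fact 2.1** (Buchsbaum et al. [6, Section 9]). *Given a tree with $s$ edges and an ordered list of these edges, a sequential pointer machine builds the dendrogram, there called the Kruskal tree, in $O(s)$ time.*

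For unsorted weights, Berendsohn [7] gives a sequential algorithm that is optimal for each fixed tree.

**Parallel construction.** Wang et al. [4] obtain $O(n\log n)$ expected work and polylogarithmic depth. Dhulipala et al. [5] obtain $O(n\log h)$ work and $O(\log^2n\log^2h)$ depth for dendrograms of height $h$. Their matching lower bound, like that of [1], counts comparisons and does not apply to sorted input. Fedorov et al. [8] parallelize the union–find sweep with near-linear expected work, for randomly ordered edges and up to $n^{1/3-\varepsilon}$ threads.

RELAY combines familiar tools: small sequential subproblems [6, 9], nearest heavier ancestors as in batched union–find [10], heavy paths [11], and radix-style refinement.

**Lower bounds.** Pointer machines are the classical setting for union–find lower bounds [12]. Goodrich and Kosaraju [13] study sorting on parallel pointer machines. The cost of forbidding address arithmetic is studied for sequential on-line computation in [14] and for parallel time in [15]. We know of no earlier tradeoff of the form of Theorem 1.1. Our proof borrows from cell-probe lower bounds the idea of publishing a small part of memory [16].

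## 3 RELAY: dendrogram computation by stable grouping

RELAY first finds the nearest heavier edge above each edge. It solves small pieces of the tree sequentially, and it resolves the remaining edges in a contracted forest. A final grouping step produces the dendrogram.

> **Algorithm 1: RELAY**
>
> 1. Root $T$ and cut its Euler tour into short segments.
> 2. Solve the subtree of each segment sequentially.
> 3. Build a contracted forest with one node per segment.
> 4. Locate the unresolved edges in that forest, obtaining $\mathrm{up}(e)$ for every edge $e$.
> 5. Link the edges with the same value of $\mathrm{up}$ in rank order.

### 3.1 Terminology and notation

**Nearest heavier edge.** Root $T$ at a vertex $\rho$, and place a virtual edge $\top$ of rank $n+1$ above $\rho$. For an edge $e$ of $T$, let $\mathrm{up}(e)$ be the first edge heavier than $e$ on the path upward from $e$.

**Sequences.** A *sequence* is stored as the leaves of a binary tree of height $O(\log n)$. Parallel loops, filters and scans take linear work and $O(\log n)$ depth. So does concatenating a sequence of sequences. Concatenation adds heights, and we use it only a constant number of times.

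**Grouping.** The operation GROUP receives a sequence of $O(n)$ items, each pointing to a key record. It gives every key the sequence of its items in their original order, with consecutive items linked.

**Matching.** The operation MATCH receives $O(n)$ *probes* and *targets*, each a pair (edge, key). For each probe it returns the lightest target with the same key and a strictly heavier edge.

Two calls to GROUP implement MATCH. List the targets before the probes, group by edge, and concatenate the groups along the sorted edge list, with $\top$ last. The items are now in rank order, with targets first among ties. Group them by key, and scan each group for the next target after each probe.

### 3.2 Tree contraction

**Step 1.** Group the $2n$ edge ends by vertex. This gives adjacency lists, the dendrogram parents of the vertices, and an Euler tour [17]. Convert the tour, starting at $\rho$, into a sequence (Lemma 4.5). The first traversal of each edge is downward, so a scan gives the orientation of all edges and the depth of all vertices.

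Cut the tour into *segments* of $s=\lceil\log^2n\rceil$ consecutive traversals, the last possibly shorter. The edges traversed by a segment $\sigma$ form a subtree $T_\sigma$ with at most $s$ edges. Let $r_\sigma$ be its highest vertex. The *home* of an edge is the segment containing its downward traversal.

**Step 2.** List the traversals in rank order and group them by segment. One thread per segment replays that segment to build a private copy of $T_\sigma$, and applies Fact 2.1. A bottom-up pass over the local dendrogram finds the highest vertex of each local cluster.

Let $e$ have home $\sigma$, and let $v$ be the highest vertex of its cluster in $T_\sigma$. If $v\ne r_\sigma$, set $\mathrm{up}(e)$ to the edge above $v$. Otherwise call $e$ *open*.

**Step 3.** If $r_\sigma=\rho$, let $P_\sigma$ consist of the single edge $\top$. Otherwise let $\mathrm{next}(\sigma)$ be the home of the edge above $r_\sigma$, and let $P_\sigma$ be the path from $r_\sigma$ up to $r_{\mathrm{next}(\sigma)}$. This path is nonempty and lies in $T_{\mathrm{next}(\sigma)}$, so it has at most $s$ edges.

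The thread of $\sigma$ walks up $P_\sigma$. It records the heaviest edge $\mu_\sigma$ and the list $L_\sigma$ of prefix maxima, meaning the edges heavier than all earlier edges of the walk.

The *contracted forest* $F$ has one node per segment. The parent of $\sigma$ is the first $\tau$ among $\mathrm{next}(\sigma),\mathrm{next}^2(\sigma),\dots$ with $\mu_\tau>\mu_\sigma$. Thus $\mu$ increases toward the roots, where it equals $\top$. Decompose $F$ into heavy paths [11], so that every path to a root meets $O(\log n)$ of them.

### 3.3 Dendrogram expansion

**Step 4.** For an open edge $e$ with home $\sigma$, let $\tau(e)$ be the lowest node on the path from $\sigma$ to its root in $F$ with $\mu_{\tau(e)}>e$.

Suppose this path meets the heavy paths $Q_1,\dots,Q_p$, entering $Q_i$ at $x_i$ and leaving at its top $y_i$. The thread of $\sigma$ merges its sorted open edges with $\mu_{y_1}<\dots<\mu_{y_p}$. This gives each open edge $e$ the first $i$ with $\mu_{y_i}>e$.

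If $\mu_{x_i}>e$, then $\tau(e)=x_i$. Otherwise $\tau(e)$ is the node of $Q_i$ with the smallest $\mu$ exceeding $e$. One MATCH finds all these nodes, using probes $(e,Q_i)$ and one target $(\mu_\tau,\text{heavy path of }\tau)$ per segment $\tau$.

A second MATCH has probes $(e,\tau(e))$ and targets $(f,\tau)$ for $f\in L_\tau$. There are $O(n)$ targets, since each of the $O(n/s)$ lists has at most $s$ edges. Set $\mathrm{up}(e)$ to the edge returned.

**Step 5.** Group the sorted edges by $\mathrm{up}$. The parent of $e$ is the next edge in its group, or $\mathrm{up}(e)$ if $e$ is last. The edge that receives the parent $\top$ is the root.

### 3.4 Correctness of the algorithm

**Lemma 3.1.** *The edge $\mathrm{up}(e)$ is the edge above the highest vertex of $C(e)$.*

*Proof.* Let $v$ be that vertex. The edges between $e$ and $v$ lie in $C(e)$, so they are lighter than $e$. The edge above $v$ leaves $C(e)$, so it is heavier. ∎

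**Lemma 3.2.** *Steps 1–4 compute $\mathrm{up}(e)$ for every edge $e$.*

*Proof.* If $e$ is not open, apply Lemma 3.1 within the subtree of its home.

Suppose $e$ is open with home $\sigma$. All edges between $e$ and $r_\sigma$ are lighter than $e$. The path upward from $r_\sigma$ is the concatenation of $P_\sigma,P_{\mathrm{next}(\sigma)},\dots$. Hence $\mathrm{up}(e)$ lies in the first of these paths $P_\tau$ with $\mu_\tau>e$.

This $\mu_\tau$ is a prefix maximum of $\mu_\sigma,\mu_{\mathrm{next}(\sigma)},\dots$. The prefix maxima occur exactly at $\sigma$ and its ancestors in $F$, so $\tau=\tau(e)$. Likewise, the first edge of $P_\tau$ heavier than $e$ is the lightest member of $L_\tau$ heavier than $e$. The second MATCH returns this edge. ∎

**Theorem 3.3.** *RELAY outputs the dendrogram of $T$.*

*Proof.* Let $f$ be the edge above a vertex $v$, possibly $f=\top$. By Lemma 3.1, $\mathrm{up}(e)=f$ exactly when $C(e)$ contains $v$ but not $f$. Equivalently, $e$ is a dendrogram ancestor of $v$ and $e<f$.

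The ancestors of $v$ form a path ordered by rank, which contains $f$ unless $f=\top$. The group of $f$ is therefore the initial part of this path. It ends just below $f$, or at the root if $f=\top$. Step 5 links it accordingly. ∎

## 4 Asymptotic work analysis

We first prove the lower bound and then show that RELAY meets it.

### 4.1 Asymptotic lower bound for sorted edges

**Theorem 4.1.** *For every parallel pointer machine algorithm, possibly randomized, there is $c>0$ with the following property. Let $n$ be sufficiently large, $D\ge2$ and $4\le\Delta\le\sqrt n$. There is a distribution on sorted edge lists of trees with $n$ edges and maximum degree at most $\Delta$ on which the probability of computing all parent pointers within depth $D$ and work*

$$c\,\frac{n\log\Delta}{\log D}$$

*is at most $n^{-n/10}$.*

The proof has three parts. We construct many trees with different dendrograms. We show that cheap executions follow few instruction sequences. Finally, we show that each such sequence produces few dendrograms.

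#### 4.1.1 The hard trees

Put $g=\Delta-2$, $m=\lfloor n/(g+1)\rfloor$ and $\nu=mg$. For large $n$,

$$\sqrt n-1\le m\le 2n/\Delta,\qquad \nu\ge n/2,\qquad n-\nu\ge m .$$

Take a path $h_0,h_1,\dots,h_{n-\nu}$, and give the edge $f_j=\{h_{j-1},h_j\}$ rank $\nu+j$. Call the vertices of $H=\{h_1,\dots,h_m\}$ the *hubs*. For $a\in H^\nu$, form $T_a$ by attaching a leaf $\ell_i$ to $a_i$ with an edge $e_i$ of rank $i$, for $i=1,\dots,\nu$.

Let $\mathcal A$ be the set of $a$ in which every hub occurs exactly $g$ times. These trees have maximum degree at most $\Delta$, and our distribution is uniform on them. For large $n$,

$$|\mathcal A|=\frac{\nu!}{(g!)^m}\ge\frac{(\nu/3)^\nu}{g^\nu}=(m/3)^\nu\ge n^{n/5}. \tag{1}$$

If $a_i=h_j$, the parent of $e_i$ is the next leaf edge at $h_j$, or $f_j$ if there is none. This gives two properties.

- **(P1)** The parents of $e_1,\dots,e_\nu$ are pairwise distinct.
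- **(P2)** These parents determine $a$. Following them from $e_i$, the first path edge reached is $f_j$ exactly when $a_i=h_j$.

The initial pointer fields are the same for all $a$, except for the $\nu$ endpoint fields holding $a_1,\dots,a_\nu$.

#### 4.1.2 Traces

We keep only the pointer movements of an execution. Consider a set of $N$ records, each with $b\ge2$ pointer fields. The null pointer counts as a dummy record.

A *trace* is a sequence of $D$ rounds, each a list of instructions of the forms

$$x\leftarrow r,\qquad x\leftarrow y,\qquad x\leftarrow y.j,\qquad x.j\leftarrow y .$$

Here $x$ and $y$ are explicitly named fields, $r$ is an explicitly named record, and $y.j$ is field $j$ of the record currently stored in $y$. We call the third form a *load* and the fourth a *store*.

Within a round, all reads precede all writes. A trace is *valid* on an input if no two instructions of one round write the same field. Throughout, put

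$$q=b(D+1).$$

**Lemma 4.2.** *Fix a parallel pointer machine algorithm. Its executions with work at most $W$ and depth at most $D$ give rise to at most $q^{O(W)}$ traces. Each has $O(W)$ instructions on $O(n+W)$ records. The trace of an execution is valid on its input and reproduces all its pointer fields.*

*Proof.* List the threads in depth-first order of the fork tree, and list the steps of each thread in order. For each step, write down its program line, its round, whether its write succeeded, and whether it is the thread's last step. The result is a string of length at most $W$ over an alphabet of size $O(D)$.

Name each new record by the position of the step that creates it, and regard it as present from the start with null fields. Treat the pointer registers of a thread as fields of a record named in the same way. Delete the data operations, tests and unsuccessful writes.

Each remaining step is $O(1)$ trace instructions, all determined by the string. Only successful writes remain, so the trace is valid. ∎

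The count does not depend on how the algorithm chooses its branches. It would hold even if the data fields contained the answer.

#### 4.1.3 One trace has few outputs

The sequential sweep on the leaf edges can be written as a single trace that is correct for every $a\in\mathcal A$. The next lemma shows that a short trace with few rounds cannot do this.

**Lemma 4.3.** *Let $H$ be a set of $m$ records and let $\nu<N$. Fix an initial memory, except that $\nu$ designated fields hold $a_1,\dots,a_\nu\in H$. Fix output fields $o_1,\dots,o_\nu$, a trace with at most $W$ instructions and $D$ rounds, and an integer $\lambda\ge1$.*

*Over all $a$ on which the trace is valid, the number of output tuples with pairwise distinct entries is at most*

$$m^{W/\lambda}\cdot N^{3mq^{\lambda+1}} .$$

*Proof.* Fix such an input $a$ whose outputs are pairwise distinct. Let $M_t(r,j)$ be the content of field $j$ of record $r$ after round $t$, for $0\le t\le D$.

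Form a directed graph with an arc from $r$ to $M_t(r,j)$ for all $r$, $j$ and $t$. Its out-degree is at most $q$. Let $B$ be the set of records within distance $\lambda$ of $H$. Then $|B|\le2mq^\lambda$.

*The published table.* For each $r\in B$, publish its name, the $q$ values $M_t(r,j)$, and the index $i$ such that $o_i$ finally holds $r$, if there is one. There is at most one such index because the outputs are distinct.

Each row consists of $q+2$ symbols from an alphabet of size $N$. Pad the table to $2mq^\lambda$ rows by repetition. Since $q\ge4$, the number of possible tables is at most

$$N^{2mq^\lambda(q+2)}\le N^{3mq^{\lambda+1}} .$$

We describe a deterministic decoder that recovers the outputs from the table while asking for at most $W/\lambda$ of the values $a_i$. Each answer has $m$ possibilities, so this proves the lemma.

*Symbols.* The decoder simulates the trace, keeping one symbol per field. A symbol is either an explicit record or a *term*

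$$\langle i;\,(t_1,j_1),\dots,(t_u,j_u)\rangle,\qquad 0\le u\le\lambda .$$

This term denotes the record obtained from $a_i$ by applying the maps $M_{t_1}(\cdot,j_1),\dots,M_{t_u}(\cdot,j_u)$ in order. We call $i$ its *owner*.

Every record met in this evaluation is within distance $\lambda$ of $H$. Consequently, a term always denotes a record of $B$, and the table suffices to evaluate it once $a_i$ is known.

The decoder also keeps a counter $c_i$ for each $i$, initially zero. Between rounds it maintains three invariants:

1. Every symbol denotes the true content of its field.
2. The fields of records in $B$ have explicit symbols.
3. Every term with owner $i$ has length $u\le c_i<\lambda$.

Initially, the fields of $B$ are filled in from the table. An input field outside $B$ receives its term $\langle i;\,\rangle$ of length zero. All other fields are known.

*Simulating round $t$.* The decoder processes the instructions one at a time and buffers their writes.

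- For $x\leftarrow r$ or $x\leftarrow y$, it buffers the appropriate symbol for $x$.
- For a load or store whose address symbol is explicit, it knows both fields involved. It buffers a copy of the source symbol, which may be a term.
- For a store whose address symbol is a term, it does nothing. The field written belongs to a record of $B$, so the table already contains the effect.
- For a load $x\leftarrow y.j$ whose address symbol is a term with owner $i$, it buffers that term extended by $(t-1,j)$, and it increments $c_i$.

When $c_i$ reaches $\lambda$, the decoder asks for $a_i$. It then replaces every term with owner $i$, including the buffered ones, by its explicit value. These terms have length at most $\lambda$, so they can be evaluated. No term with owner $i$ appears afterwards.

At the end of the round, the decoder applies the buffered writes outside $B$ and refreshes the fields of $B$ from the table. Every true write outside $B$ was buffered with a correct symbol, and validity excludes conflicts. The invariants are therefore preserved.

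*Reading the output.* After round $D$, each output symbol is explicit or is a term. In the second case the output lies in $B$, and the table identifies it.

Each load increments at most one counter, and each question follows $\lambda$ increments of its own counter. Hence at most $W/\lambda$ questions are asked. ∎

#### 4.1.4 Proof of Theorem 4.1

We keep $b$ as a parameter for use in Section 5.1. Let

$$W\le \frac{c\,n\log\Delta}{\log q},$$

where $c\le1$ will be chosen small. By Lemma 4.2, there is a constant $C$ such that all executions within these bounds follow one of at most $q^{CW}$ traces. Each trace has at most $CW$ instructions, and $N\le n^C$.

Suppose first that $\Delta<q^4$ or $\Delta<(120C)^2$. Then $\log\Delta/\log q$ is bounded by a constant, so $CW<\nu$ for small $c$. Some output field is never written, and no such execution is correct.

Otherwise set

$$\lambda=\left\lfloor\frac{\log\Delta}{2\log q}\right\rfloor-1 .$$

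Then $\lambda\ge1$, $\lambda\ge\log\Delta/(6\log q)$ and $q^{\lambda+1}\le\sqrt\Delta$.

Let $S$ be the number of $a\in\mathcal A$ solved by at least one of the traces. By (P1), Lemma 4.3 applies to the correct outputs. By (P2), different inputs have different correct outputs. If $S>0$, it follows that

$$
\begin{aligned}
\log S&\le CW\log q+\frac{CW}{\lambda}\log m+3m\sqrt\Delta\,\log N\\
&\le 7CW\,\frac{\log q\,\log n}{\log\Delta}+\frac{6C\,n\log n}{\sqrt\Delta}\\
&\le\Big(7Cc+\frac1{20}\Big)\,n\log n .
\end{aligned}
$$

For $c\le1/(140C)$ we obtain $S\le n^{n/10}$. By (1), the solved inputs form at most a fraction $n^{-n/10}$ of $\mathcal A$, whatever the coins. On a pointer machine $b$ is constant, so $\log q=O(\log D)$. Decreasing $c$ completes the proof. ∎

Taking $\Delta=\lfloor\sqrt n\rfloor$ gives the lower bound of Theorem 1.1. By Markov's inequality, it also holds for expected work and expected depth.

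**Corollary 4.4.** *On a parallel pointer machine, each of the following problems needs $\Omega(n\log n/\log D)$ worst-case work in depth $D\ge2$, even with randomization.*

1. *Given $n$ items, each pointing to an initially empty bucket, link the items of each bucket, in any order, into a list ending at that bucket.*
2. *Given an offline sequence of $n$ union and find operations, each pointing to its arguments, return a pointer to the set name for every find. Each union specifies which element names the merged set.*

*Proof.* The preceding proof used only (P1), (P2), and the fact that the input varies only in the fields holding $a$.

For the first problem, let item $i$ point to $a_i$. In any correct output, the successors are distinct and determine $a$.

For the second, for $i=1,\dots,\nu$, perform $\mathrm{find}(a_i)$ and then unite the sets of $a_i$ and $\ell_i$ under the name $\ell_i$. The $i$th find returns the previous leaf at $a_i$, or $a_i$ itself. These answers are distinct and determine $a$. The second occurrence of each $a_i$ can be supplied by $\nu$ copy instructions in one extra round. These instructions are the same in every trace and are not loads, so they add neither traces nor decoder questions. ∎

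### 4.2 Asymptotic work complexity of RELAY

**Lemma 4.5.** *Suppose a sequence of $O(n)$ records is linked into disjoint doubly linked lists. All the lists can be converted into sequences in $O(n)$ work and $O(\log^2n)$ depth.*

*Proof.* Number the records by a scan. One step of deterministic coin tossing [18] colors them with $O(\log n)$ colors so that neighbors differ. Cut each list before every local minimum of the colors, omitting cuts that would isolate an end record. Every list of length at least two splits into runs of length between $2$ and $O(\log n)$.

One thread per run combines consecutive records into pairs and at most one triple, each under a new record. Filter out the finished lists and repeat on the new records. Each iteration at least halves the number of unfinished records, takes $O(\log n)$ depth, and adds at most two to the tree height. ∎

**Lemma 4.6.** *For $2\le k\le n$, GROUP takes $O(n\log n/\log k)$ work and $O(k\log^2n)$ depth.*

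*Proof.* Let $\kappa=\lfloor\log k\rfloor$. The *blocks* of stage $t$ are the subtrees of the input sequence rooted at depth $t\kappa$, together with the leaves of smaller depth. Each block splits into at most $k$ blocks of the next stage. After $O(\log n/\log k)$ stages, all blocks are single items.

A *class* is a nonempty set consisting of all items of one block with a given key. We maintain one record per class, to which its items point. The class records of each key are doubly linked in block order. At stage zero, the items elect their class records by a concurrent write to a scratch field of their key.

To advance one stage, handle all blocks in parallel, visiting the sub-blocks of each from left to right. For each sub-block, run two parallel loops:

1. Every item creates a record and writes it into a scratch field of its old class record.
2. Every item reads the surviving record and adopts it as its new class record. The item that created it appends it to a list kept in the old class record.

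Different blocks use different old class records, and each list has at most one appender at a time. Finally, in parallel, join the lists of consecutive old class records. This restores the invariant with $O(n)$ work and $O(k\log n)$ depth.

After the last stage, the class records correspond to the items and give the required links. Lemma 4.5 converts these lists into sequences. ∎

**Theorem 4.7.** *RELAY makes seven calls to GROUP and otherwise uses $O(n)$ work and $O(\log^2n)$ depth. For $2\le k\le n$, it therefore runs on a parallel pointer machine in $O(n\log n/\log k)$ work and $O(k\log^2n)$ depth.*

*Proof.* Steps 1, 2 and 5 each call GROUP once, and the two calls to MATCH use it four times. The loops, scans and list conversions are within the stated bounds. Each of the $n'=O(n/s)$ segment threads takes $O(s+\log n)$ steps.

It remains to construct $F$ and its heavy paths. A CREW PRAM does this with $n'$ processors in $O(\log n)$ time and $O(n'\log n)$ space:

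- Doubling tables for $\mathrm{next}$, storing the maximum $\mu$ over each jump, give the parents in $F$.
- Sorting by parent [19] and an Euler tour [17] give the subtree sizes and heavy children.
- Pointer jumping gives the top of each heavy path.

Simulate this PRAM by storing its memory in a balanced binary tree, at cost $O(\log n)$ per access. The work is $O(n'\log^2n)=O(n)$ and the depth is $O(\log^2n)$. ∎

For $\log^3n\le D\le n$ we have $\log^2n\le D^{2/3}$. Choose $k=\lfloor\varepsilon D^{1/3}\rfloor$ for a small constant $\varepsilon>0$. The depth is then at most $D$ and the work is $O(n\log n/\log D)$. This completes the proof of Theorem 1.1.

## 5 Portability to other machine models

### 5.1 Arrays, scans and radix sorting

GPU programs compute array indices from thread numbers, counters and prefix sums. The lower bound survives all such arithmetic, provided that information is extracted from vertex labels only a few bits at a time.

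An *indexed machine of radix $b\ge2$* is a CRCW PRAM with two kinds of words.

- *Plain words* live in a memory addressed by plain words, and they support arbitrary computation. Initially they do not depend on the input, apart from $n$.
- *Handles* name records from a set of size $n^{O(1)}$. Each record has $b$ fields holding handles. The edge endpoints and the output parents are handles.

A processor may turn a plain word into a handle, copy a handle, or load or store a field through a handle using a plain field index. It may also perform a *test*, which applies any function with at most $b$ values to its registers and returns a plain word. At most one write to each location succeeds per round.

This model expresses gathers, scatters, compare-and-swap, comparisons, scans of plain words, and the digit extraction of radix-$b$ sorting. It does not allow two handles to be added in one step.

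**Theorem 5.1.** *Theorem 4.1 holds for indexed machines of radix $b$, with $\log D$ replaced by $\log(bD)$. In particular, polylogarithmic radix and depth require $\Omega(n\log n/\log\log n)$ worst-case work.*

*Proof.* Fix the coins. The plain computation, and hence the trace of handle instructions, is determined by the test outcomes and by which writes succeed. Executions of work at most $W$ are thus leaves of a decision tree of depth at most $W$ and branching at most $2b$.

There are at most $(2b)^W\le q^W$ traces, each with $O(W)$ instructions. Section 4.1.4 now applies unchanged. Averaging over the coins completes the proof. ∎

For $b=n^{\Omega(1)}$, a constant number of tests reveals a whole handle. The machine then has the power of an ordinary PRAM, and the bound becomes $\Omega(n)$.

### 5.2 The unrestricted PRAM

Integers from a polynomial range can be sorted with $O(n\log\log n)$ work, polylogarithmic depth and polynomial memory [20]. Reaching linear work is a long-standing open problem; see [21] for a recent discussion.

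The unordered distribution problem of Corollary 4.4 does have a randomized linear-work PRAM algorithm [22], so the restriction on address arithmetic matters there. For dendrograms, a comparable algorithm would solve the sorting problem.

**Theorem 5.2.** *On an arbitrary-winner CRCW PRAM with $O(\log n)$-bit words, the following statements are equivalent, for deterministic and for randomized algorithms respectively.*

1. *The dendrogram of a sorted edge list can be computed with $O(n)$ work and polylogarithmic depth.*
2. *Any $n$ integers from $\{1,\dots,n^2\}$ can be sorted with $O(n)$ work and polylogarithmic depth.*

*Proof.* Assume (2). A PRAM simulates a pointer machine with constant overhead in work and logarithmic overhead in depth, allocating threads and records by prefix sums. Outside GROUP, RELAY uses $O(n)$ records. Thus GROUP reduces to sorting $O(n)$ pairs (key address, position), which are integers of size $O(n^2)$. After padding, (2) applies, and Theorem 4.7 gives (1).

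Assume (1). Given $n$ keys in $\{1,\dots,n\}$, write down the sorted edge list of the tree $T_a$ from Section 4.1.1, with $n$ hubs, $n$ path edges and the keys as $a$. Its dendrogram links the occurrences of each key in their original order. List ranking and a prefix sum over the list lengths then give a stable sort, with linear work and polylogarithmic depth. Two stable passes sort integers up to $n^2$. ∎

## 6 Conclusion

On a parallel pointer machine, turning a sorted edge list into a dendrogram in depth $D$ takes $\Theta(n\log n/\log D)$ work for $\log^3n\le D\le n$. Presorting saves a factor of $\log n$ sequentially, but only a factor of $\log\log n$ at polylogarithmic depth. In our hard trees, every leaf edge already points to the hub that identifies its chain. The whole cost lies in assembling the chains, which is the task of PANDORA's second sort.

Two questions remain open. Our lower bound uses high-degree vertices and an edge-list input, so it gives nothing superlinear for bounded-degree trees or for inputs that include adjacency lists. For the unrestricted PRAM, Theorem 5.2 shows that the answer depends on parallel integer sorting.
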